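\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ou}{\overline{u}}
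\newcommand{\uu}{\underline{u}}
\newcommand{\oq}{\overline{q}}
\newcommand{\uq}{\underline{q}}
\newcommand{\Vf}{V^{\mathrm{full}}}

\title{When Volatility Lowers the Value of an Energy Storage Facility Under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how the value of an energy storage facility depends on the volatility $\sigma$ of an Ornstein-Uhlenbeck price whose mean reversion level follows a finite Markov chain. The maximal charging and discharging speeds are assumed to be smooth, monotone and concave in the storage level. If the chain is observed, the value is nondecreasing in $\sigma$. If it is hidden, irreducible and stochastically monotone, we prove a dichotomy for almost every initial price. Either always charging, always waiting, or always discharging is optimal at $\sigma=0$, or small volatility lowers the value by an amount of exact order $\sigma^2\log(1/\sigma)$. For an arbitrary chain we bound the coefficient of $\sigma^2\log(1/\sigma)$ from both sides in terms of the noise-free problem. The bounds coincide under a strict complementarity condition, which holds for affine rate bounds.
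\end{abstract}

\section{Introduction}

In this paper we investigate whether the owner of an energy storage facility benefits from price volatility when the state of the economy has to be inferred from prices. We work in the model of Shardin and Sz\"olgyenyi \cite{SS}, where the price reverts to a level determined by a hidden Markov chain and the facility is charged or discharged at a bounded rate.

A storage facility is a real option, and it is usually expected to gain from volatility. Noise pushes the price away from its equilibrium, and the manager profits when it returns. In the model of \cite{SS}, however, the same noise conceals the changes of the equilibrium. The two effects compete, and we determine which one wins for small volatility.\\

Shardin and Sz\"olgyenyi \cite{SS} and Shardin and Wunderlich \cite{SW} treat storage under partial information at a fixed volatility. Observable regimes are considered by Chen and Forsyth \cite{CF} and by B\"auerle and Riess \cite{BR}. The latter, extending Secomandi \cite{Sec}, prove in discrete time that the value is concave in the storage level and that it is optimal to move towards target levels. We adopt their shape conditions on the rate bounds.

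For optimal stopping with an unknown constant drift it is known that volatility can be harmful, see D\'ecamps, Mariotti and Villeneuve \cite{DMV} and Ekstr\"om and Vaicenavicius \cite{EV}. Olofsson \cite{Ol} shows for a switching problem that the value decreases with the observation noise and converges to the full information value as this noise vanishes. In these models the noise creates no mean reverting deviations on which one could trade.

The rate $\sigma^2\log(1/\sigma)$ is classical in filtering. Wonham \cite{Wo}, Khasminskii and Zeitouni \cite{KZ}, and Golubev \cite{Go} obtain it, with exact constants, for the error in estimating a Markov chain. Bernardin et al.\ \cite{BCNP} study the false alarms of the filter on this time scale. Zhang \cite{Zh} constructs nearly optimal controls for switching diffusions with small observation noise. In the exact filtering results the loss function is prescribed. For a storage facility it depends on the controlled storage level, the noise also enters the reward, and the manager may be indifferent between several actions for a positive amount of time.\\

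Our main contribution is that, for almost every initial price, the trading gain from small volatility is $O(\sigma^2)$, while the loss from hiding the chain has exact order $\sigma^2\log(1/\sigma)$. The second statement holds for every irreducible stochastically monotone chain, in particular for every irreducible two-state chain, unless the noise-free manager never changes her mode of operation. Hence the value is not monotone in $\sigma$. For an arbitrary chain we identify the coefficient of $\sigma^2\log(1/\sigma)$ under a strict complementarity condition. We verify this condition only for affine rate bounds; the statements on the sign and the order do not need it.

Three standard devices enter the proofs: the comparison of two policies with their maximum and minimum, as in Topkis \cite{To}, the cumulative sum statistic of Page \cite{Pa}, and the change of measure bound for detection delays, as in Lai \cite{La}.\\

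Section \ref{sec:model} sets up the problem and bounds the trading gain. Section \ref{sec:result} states the small volatility result. In Section \ref{sec:appl} we deduce the dichotomy and apply it to the parameters of \cite{SS}. Section \ref{sec:outlook} lists what remains open. The longer proofs are collected in Appendices \ref{app:A} and \ref{app:B}.

\section{The storage problem and its noise-free limit}\label{sec:model}

Let $Y$ be a Markov chain on $\{1,\dots,D\}$, $D\ge2$, with intensity matrix $\Lambda=(\lambda_{ij})$ and initial law $\nu$, and let $W$ be an independent Brownian motion. The price satisfies
\[
dS_t=\kappa\bigl(\mu_{Y_t}+K(t)-S_t\bigr)dt+\sigma\,dW_t\,,\qquad S_0=s_0\,,
\]
where $\kappa>0$, $\sigma\ge0$, $\mu_1>\dots>\mu_D$, and $K\in C^2([0,T])$. Writing $X$ for the price with $\sigma=0$, we have
\[
S_t=X_t+\sigma e^{-\kappa t}N_t\,,\qquad N_t=\int_0^te^{\kappa r}dW_r\,.
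\]
Let $\F^Y$, $\F^S$, and $\bG=(\cG_t)$ be the augmented filtrations of $Y$, $S$, and $(Y,W)$. The chain is \emph{stochastically monotone} if $e^{t\Lambda}$ maps nonincreasing vectors to nonincreasing vectors for all $t\ge0$. All two-state chains and all birth-death chains have this property.

The storage level lies in $I=[\uq,\oq]$, where $\uq<\oq$. At level $q$ the charging rate lies in $U(q)=[\uu(q),\ou(q)]$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $\uu,\ou\in C^2(I)$ are nonincreasing and not identically zero, $\uu$ is convex, $\ou$ is concave, and $\uu(\uq)=\ou(\oq)=0$.
\end{assumption}

Thus $\uu<0<\ou$ in the interior of $I$, and a level that starts in the interior stays there. Let $M_u$ be a bound for $|\uu|$ and $\ou$.

\paragraph{The value as a function of the volatility.}
Fix $q_0\in I$. For a filtration $\F$ let $\cU(\F)$ consist of the $\F$-progressive $u$ with $Q_t=q_0+\int_0^tu_r\,dr\in I$ and $u_t\in U(Q_t)$. With $\rho>0$, $c_0,d_\pm\ge0$, $0<c_S<1$, and $g(u)=d_+u^++d_-u^-$, the expected profit is
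\[
J_\sigma(u)=\E\Bigl[\int_0^Te^{-\rho t}\bigl(-u_tS_t-g(u_t)-c_0Q_t\bigr)dt+e^{-\rho T}Q_T(c_SS_T-d_-)\Bigr].
\]
We compare
\[
V(\sigma)=\sup_{u\in\cU(\F^S)}J_\sigma(u)\qquad\text{and}\qquad \Vf(\sigma)=\sup_{u\in\cU(\bG)}J_\sigma(u)\,.
\]
In \cite{SS} controls are additionally of feedback form. Such a restriction can only lower $V(\sigma)$.

\paragraph{The noise-free problem.}
For $\sigma=0$ the price reveals $Y$. Let $v^i(t,s,q)$ be the value of this problem started at time $t$ in state $i$ with price $s$ and level $q$, so that $V(0)=\sum_i\nu_iv^i(0,s_0,q_0)$. The \emph{net marginal value} of stored energy is
\[
w^i(t,s,q)=v^i_q(t,s,q)-s\,.
\]
The Hamiltonian and the regret of an action $u\in U(q)$ are
\begin{align*}
H(q,w)&=\max_{u\in U(q)}\bigl(uw-g(u)\bigr)=\ou(q)(w-d_+)^+-\uu(q)(-d_--w)^+\,,\\
R(q,w,u)&=H(q,w)-uw+g(u)\ge0\,.
\end{align*}
Let $A(q,w)$ be the interval of actions with zero regret. It is the subdifferential of $H(q,\cdot)$ at $w$, and it is a single point unless $w$ belongs to the set $\Theta=\{-d_-,d_+\}$. For $\theta\in\Theta$ we write $A(q,\theta)=[a_\theta(q),b_\theta(q)]$. Each of $a_\theta,b_\theta$ is one of the functions $\uu,0,\ou$.

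Let $\cS$ be any compact interval that contains $s_0$ and all values $\mu_i+K(t)$. It is invariant for the noise-free price.

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item[(i)] The functions $w^i$ exist, are Lipschitz on $[0,T]\times\cS\times I$, and are nonincreasing in $s$ and in $q$.
\item[(ii)] There is an optimal control $u^*\in\cU(\F^Y)$, and every $u\in\cU(\bG)$ satisfies
\begin{equation}\label{eq:loss}
\cL(u):=V(0)-J_0(u)=\E\int_0^Te^{-\rho t}\varrho_t\,dt\,,\qquad \varrho_t:=R\bigl(Q_t,w^{Y_t}(t,X_t,Q_t),u_t\bigr).
\end{equation}
\item[(iii)] Every level set of $w^i$ has Lebesgue measure zero.
\item[(iv)] If $Y$ is stochastically monotone, then $w^1>\dots>w^D$ for $t<T$.
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{app:A}. We write $Q^*$ for the level under $u^*$, and $w^i_t=w^i(t,X_t,Q^*_t)$. Null sets of pairs $(t,\omega)$ refer to $dt\otimes\P$. For $\theta\in\Theta$ define the target levels
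\[
\Gamma_-^{i,\theta}(t,s)=\sup\{q:w^i(t,s,q)>\theta\}\,,\qquad \Gamma_+^{i,\theta}(t,s)=\inf\{q:w^i(t,s,q)<\theta\}\,,
\]
with $\sup\emptyset=\uq$ and $\inf\emptyset=\oq$. Finally, let $\bar v(s)=\sum_i\nu_iv^i(0,s,q_0)$.

\begin{definition}
The initial price $s_0$ is \emph{regular} if
\begin{enumerate}
\item[(r1)] there is $B<\infty$ with $\bar v(s_0+\eta)+\bar v(s_0-\eta)-2\bar v(s_0)\le B\eta^2$ for all $\eta>0$;
\item[(r2)] for a.e.\ $(t,\omega)$ and all $i,\theta$, the two functions $\Gamma_\pm^{i,\theta}(t,\cdot)$ are differentiable at $X_t$ and have the same value there.
\end{enumerate}
\end{definition}

Almost every $s_0\in\R$ is regular. Indeed, $\bar v$ is a supremum of affine functions with bounded slopes. It is therefore convex and Lipschitz, and (r1) holds at its points of twice differentiability. By Lemma \ref{lem:w}, the functions $\Gamma_\pm^{i,\theta}$ are monotone in $s$ and agree for a.e.\ $(t,s)$. Since $X_t-s_0e^{-\kappa t}$ does not depend on $s_0$, Fubini's theorem gives (r2) for a.e.\ $s_0$.

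\paragraph{The gain from trading on the noise.}
The next lemma shows that a control can exploit the noise only by giving up noise-free profit.

\begin{lemma}\label{lem:stab}
Let $s_0$ be regular. There is $C<\infty$ such that for all $\sigma\ge0$ and $u\in\cU(\bG)$,
\[
\E\int_0^T|Q_t-Q^*_t|\,dt\le C\sqrt{\cL(u)}\,,\qquad |J_\sigma(u)-J_0(u)|\le C\sigma\sqrt{\cL(u)}\,.
\]
In particular, $u^*$ is unique up to null sets.
\end{lemma}

\begin{proof}
Let $\Xi$ be the measure on $[0,T]$ with density $(\kappa+\rho)e^{-(\kappa+\rho)t}$ and an additional atom of mass $(1-c_S)e^{-(\kappa+\rho)T}$ at $T$. Let $\Pi(Q;s)$ be the pathwise noise-free profit for the initial price $s$. Integration by parts gives $\Pi(Q;s+\eta)=\Pi(Q;s)+\eta(q_0-\int Q\,d\Xi)$ and
\begin{equation}\label{eq:noise}
J_\sigma(u)-J_0(u)=-\sigma\,\E\int NQ\,d\Xi=-\sigma\,\E\int N(Q-Q^*)\,d\Xi\,.
\end{equation}
The last step holds because $Q^*$ is independent of $N$.

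The paths $Q\vee Q^*$ and $Q\wedge Q^*$ are admissible, since at a.e.\ time their (level, rate) pairs are $(Q_t,u_t)$ and $(Q^*_t,u^*_t)$ in some order. For the same reason, for $\eta>0$,
\begin{equation}\label{eq:lattice}
\Pi(Q\vee Q^*;s_0-\eta)+\Pi(Q\wedge Q^*;s_0+\eta)=\Pi(Q;s_0)+\Pi(Q^*;s_0)+\eta\int|Q-Q^*|\,d\Xi\,.
\end{equation}
Once the whole path of $W$ is fixed, all these levels are $\F^Y$-adapted, and the law of $Y$ is unchanged. Put
\[
l=V(0)-\E[\Pi(Q;s_0)\mid W]\ge0\,,\qquad n=\E\Bigl[\int|Q-Q^*|\,d\Xi\Bigm|W\Bigr].
\]
The conditional expectation of the left side of \eqref{eq:lattice} is at most $\bar v(s_0-\eta)+\bar v(s_0+\eta)$. By (r1), $\eta n\le l+B\eta^2$ for all $\eta>0$, so $n\le2\sqrt{Bl}$. As $\E l=\cL(u)$, the first estimate follows. By \eqref{eq:noise}, $|J_\sigma(u)-J_0(u)|\le\sigma\E[n\sup_{t\le T}|N_t|]$, and the Cauchy-Schwarz inequality gives the second.
\end{proof}

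\begin{proposition}\label{prop:full}
The function $\Vf$ is convex and nondecreasing, with $\Vf(0)=V(0)$. If $s_0$ is regular, then $\Vf(\sigma)=V(0)+O(\sigma^2)$.
\end{proposition}

\begin{proof}
It is a supremum of affine functions of $\sigma$. By \eqref{eq:loss} and \eqref{eq:noise}, $\Vf(\sigma)\ge J_\sigma(u^*)=V(0)=\Vf(0)$. Lemma \ref{lem:stab} yields $\Vf(\sigma)-V(0)\le\sup_{x\ge0}(C\sigma\sqrt x-x)=C^2\sigma^2/4$.
\end{proof}

\section{Small volatility result}\label{sec:result}

Suppose the chain has just jumped from $i$ to $j$, and the manager still uses an action that is optimal for $i$. Her regret lies between
\[
\underline R^{ij}_t=\min_{u\in A(Q^*_t,w^i_t)}R(Q^*_t,w^j_t,u)\qquad\text{and}\qquad
\overline R^{ij}_t=\max_{u\in A(Q^*_t,w^i_t)}R(Q^*_t,w^j_t,u)\,.
\]
Since $H(q,\cdot)$ is piecewise linear and its slope jumps by $b_\theta(q)-a_\theta(q)$ at $\theta$,
\begin{equation}\label{eq:Rmin}
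\underline R^{ij}_t=\sum_{\theta\in\Theta}(b_\theta-a_\theta)(Q^*_t)\,|w^j_t-\theta|\,\1_{\{(w^i_t-\theta)(w^j_t-\theta)<0\}}\,.
\end{equation}
By \eqref{eq:loss}, $u^*_t\in A(Q^*_t,w^{Y_t}_t)$ a.e. We split the set of $(t,\omega)$ at which this interval has positive length into two parts. On the \emph{singular set} $\cE$ the action $u^*_t$ is an interior point of the interval, and on the \emph{degenerate set} $\cD$ it is an endpoint. \emph{Strict complementarity} means that $\cD$ is a null set; no condition is placed on $\cE$. Define
\[
\underline C=\frac4{\kappa^2}\sum_{i\ne j}\frac{\lambda_{ij}}{(\mu_i-\mu_j)^2}\;\E\int_0^Te^{-\rho t}\,\1_{\{Y_t=i\}}\,\underline R^{ij}_t\,dt\,,
\]
and define $\overline C$ by the same formula with $\underline R^{ij}_t$ replaced by $\overline R^{ij}_t$ on $\cD$. Both constants are finite.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $s_0$ be regular. Then
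\[
\underline C\le\liminf_{\sigma\downarrow0}\frac{V(0)-V(\sigma)}{\sigma^2\log(1/\sigma)}\le\limsup_{\sigma\downarrow0}\frac{V(0)-V(\sigma)}{\sigma^2\log(1/\sigma)}\le\overline C\,,
\]
and the same holds with $\Vf(\sigma)$ in place of $V(0)$. Under strict complementarity,
\[
V(\sigma)=V(0)-\bigl(\underline C+o(1)\bigr)\,\sigma^2\log(1/\sigma)\,.
\]
\end{theorem}

The proof, which constructs a policy achieving the upper bound, occupies Appendix \ref{app:B}.

\begin{remark}
The quantity $4\sigma^2\log(1/\sigma)/(\kappa^2(\mu_i-\mu_j)^2)$ is the time needed to detect a jump from $i$ to $j$ reliably. So $\underline C$ weighs each detection delay with the regret accumulated during it. On $\cE$ the formula contains the \emph{minimal} regret, not the regret of $u^*_t$. There the manager can react to weak evidence within the interval $A$, because she can make up for false alarms afterwards.
\end{remark}

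\begin{remark}
Strict complementarity holds for every regular $s_0$ if $\uu,\ou$ are affine on $I\cap[q_0-M_uT,q_0+M_uT]$. Write controls as $u=\alpha^+\ou(Q)+\alpha^-\uu(Q)$ with $\alpha_t\in[-1,1]$. For fixed $\alpha$, the profit from time $t>0$ on is affine in the starting level on $I_t=I\cap[q_0-M_ut,q_0+M_ut]$. Hence $v^i(t,s,\cdot)$ is convex as well as concave on $I_t$, and $w^i(t,s,\cdot)$ is constant there. As $Q^*_t\in I_t$, condition (r2) gives $w^i_t\notin\Theta$ a.e.
\end{remark}

\section{Application to the effect of volatility}\label{sec:appl}

We now decide when $\underline C$ is positive. Call the three deterministic controls $u=\ou(Q)$, $u=0$, and $u=\uu(Q)$ the \emph{static policies}.

\begin{theorem}\label{thm:sign}
Let Assumption \ref{ass} hold, let $Y$ be irreducible and stochastically monotone, and let $s_0$ be regular.
\begin{enumerate}
\item[(i)] If a static policy is optimal for $\sigma=0$, then $V(\sigma)\ge V(0)$ for all $\sigma$.
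\item[(ii)] Otherwise $\underline C>0$. Hence $V(0)-V(\sigma)$ is positive and of exact order $\sigma^2\log(1/\sigma)$ as $\sigma\downarrow0$.
\end{enumerate}
In both cases $V(\sigma)\to\infty$ as $\sigma\to\infty$. In case (ii), $V$ is therefore not monotone.
\end{theorem}

\begin{proof}
A static policy belongs to $\cU(\F^S)$ and has $J_\sigma=J_0$, which gives (i). For (ii) we assume $\underline C=0$ and show that $u^*$ is static. Let $q_0$ first be interior, so that $(b_\theta-a_\theta)(Q^*_t)>0$. Fix $\theta\in\Theta$, and recall that $w^1_t>\dots>w^D_t$ for $t<T$.

\emph{Step 1.} Almost surely there are no $t$ and $k$ with $w^k_t>\theta>w^{k+1}_t$. Suppose there were. The processes $w^i_t$ are uniformly Lipschitz, so we find deterministic $k,t,h>0$ and an event in $\cF^Y_t$ of positive probability on which these inequalities hold throughout $[t,t+h]\subset[0,T)$. By irreducibility there are $i\le k<j$ with $\lambda_{ij}>0$, and with positive conditional probability $Y$ spends positive time in $i$ during $[t,t+h]$. Then \eqref{eq:Rmin} gives $\underline C>0$.

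\emph{Step 2.} By Step 1, the disjoint relatively closed sets
\[
\{t:w^1_t\le\theta\}\,,\qquad\{t:w^D_t\ge\theta\}\,,\qquad\{t:w^k_t=\theta\}\quad(1<k<D)
\]
cover $[0,T)$. So one of them equals $[0,T)$. It is the same one for almost all $\omega$, because the values $w^k_0$ are deterministic. It is not of the third kind, since $w^k_T=-(1-c_S)X_T-d_-$ is not a.s.\ constant.

\emph{Step 3.} Suppose $w^1_t\le\theta$ for all $t$. We claim that $u^*_t\le a_\theta(Q^*_t)$ a.e. This holds a.e.\ on $\{w^{Y_t}_t<\theta\}$, in particular when $Y_t\ne1$. These two facts remain true under the conditional laws given $\cF^Y_{t_0}$, for a.e.\ $\omega$ and all rational $t_0$.

If the claim fails, we can pick such an $\omega$ and a time $t$ with the following properties: $Y=1$ near $t$, $w^1_t=\theta$, the path $Q^*$ has a derivative larger than $a_\theta(Q^*_t)$ at $t$, and (r2) holds at $(t,\omega)$. Write $(s,q)=(X_t,Q^*_t)(\omega)$. By (r2) and monotonicity,
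\begin{equation}\label{eq:quadrant}
w^1(t,s',q')>\theta\qquad\text{for all }s'\le s,\ q'<q\,.
\end{equation}
Condition on the history of $\omega$ up to a rational time $t_0=t-h$. With positive probability $Y\ne1$ throughout $[t_0+h^2,t]$. On this event the price at time $t$ is at most $s$, and the level at time $t$ is at most $Q^*_{t_0}(\omega)+h\,a_\theta(q)+O(h^2)$. For small $h$ this is less than $q$. Now \eqref{eq:quadrant} contradicts $w^1_t\le\theta$, and the claim follows.

Symmetrically, if $w^D_t\ge\theta$ for all $t$, then $u^*_t\ge b_\theta(Q^*_t)$ a.e. Since one of the two conclusions holds for each $\theta\in\Theta$, the control $u^*$ is static.

If $q_0=\uq$, then $Q^*<\oq$ and the three steps still apply to $\theta=d_+$. They give $u^*=\ou(Q^*)$ or $u^*\le0$, and the latter forces $u^*=0$. The case $q_0=\oq$ is symmetric. Together with Theorem \ref{thm:main} this proves (ii).

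For the last assertion let $q_0<\oq$. Wait until $T/2$, and afterwards charge at the maximal rate if $S_{T/2}<0$ and wait otherwise. By \eqref{eq:noise}, the profit is $O(1)-c\,\sigma\E[N_{T/2}\1_{\{S_{T/2}<0\}}]$ with a constant $c>0$. The expectation tends to $-\E[N_{T/2}^-]<0$ as $\sigma\to\infty$. For $q_0=\oq$, discharge if $S_{T/2}>0$ instead.
\end{proof}

\paragraph{The two-state example.}
The numerical study in \cite{SS} uses $D=2$, $\mu_1=50$, $\mu_2=30$, $\lambda_{12}=\lambda_{21}=0.5$, $\kappa=15$, $K\equiv0$, $\rho=0.05$, $T=1$, $c_0=0$, $d_\pm=10$, and $c_S=0.95$.

\begin{proposition}
For these parameters, any rate bounds satisfying Assumption \ref{ass}, any interior $q_0$, and a.e.\ $s_0\in[0,100]$, case (ii) of Theorem \ref{thm:sign} occurs.
\end{proposition}

\begin{proof}
We have $w^i_T=-0.05X_T-10<-d_-$, so $u^*$ discharges near $T$. It remains to exclude $u^*=\uu(Q^*)$.

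With positive probability $Y_{1/2}=1$ and $s:=X_{1/2}\in[29,31]$. If permanent discharging were optimal, then by \eqref{eq:loss} it would be optimal from almost every such state, and $v^1_q$ would equal the $q$-derivative of its profit there. Under this policy $\partial_qQ$ is nonincreasing, starts at $1$, and stays positive. So the derivative is a weighted average of the numbers
\[
e^{-\rho h}(m_h-10)\quad(0\le h\le\tfrac12)\qquad\text{and}\qquad e^{-\rho/2}(0.95\,m_{1/2}-10)\,,
\]
with positive weight on the last one. Here $m_h$ is the conditional mean of $X_{1/2+h}$.

The conditional mean of $\mu_{Y_{1/2+h}}$ is $40+10e^{-h}\ge46$, so $m_h-10\ge36-(46-s)e^{-15h}$. This concave function dominates the convex function $(s-10)e^{\rho h}$ at both ends of $[0,\frac12]$, hence throughout. The last number exceeds $32>s-10$. Thus $w^1_{1/2}>-d_-$. By continuity, discharging has positive regret on a set of positive measure, contradicting \eqref{eq:loss}.
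\end{proof}

\section{Outlook}\label{sec:outlook}

Three questions are left open. First, we do not know whether strict complementarity holds for almost every initial price for all rate bounds in Assumption \ref{ass}. Without it we only have the two bounds on the coefficient. Second, Theorem \ref{thm:main} covers every chain, but our criterion for $\underline C>0$ uses stochastic monotonicity. Third, the results are asymptotic and do not locate the volatility at which the value starts to rise. In particular, they make no statement about the value $\sigma=50$ used in \cite{SS}.

\appendix

\section{Proof of the properties of the marginal value}\label{app:A}

Here and in Appendix \ref{app:B}, $C$ denotes constants that do not depend on $\sigma$ or $t$. An \emph{$i$-price} is a solution $\xi$ in $\cS$ of $\dot\xi=\kappa(\mu_i+K-\xi)$. We begin with the differentiability of $v^i$ and part (ii) of Lemma \ref{lem:w}.

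\begin{proof}[Proof of Lemma \ref{lem:w} (ii)]
By Assumption \ref{ass}, the admissible pairs of starting level and control form a convex set, and the profit is concave on it. So $v^i$ is concave in $q$. For a fixed starting level the controls form a closed bounded convex subset of $L^2$, and an optimal one exists by weak compactness.

Every admissible control has the form $u=\alpha^+\ou(Q)+\alpha^-\uu(Q)$ with a progressive $\alpha\in[-1,1]$. Conversely, every such $\alpha$ defines an admissible control from every starting level. For fixed $\alpha$ the profit is affine in $s$ and $C^2$ in $q$, with derivatives bounded uniformly in $\alpha$, $t$, and $s\in\cS$. Hence $v^i$ is Lipschitz in $(s,q)$ and uniformly semiconvex in $q$. Together with concavity, this shows that $w^i$ exists and is nonincreasing and uniformly Lipschitz in $q$.

We use the dynamic programming principle for piecewise deterministic processes \cite{Da}: $v^i(t,s,q)$ is the supremum of the expected discounted profit on $[t,t+h]$ plus $e^{-\rho h}\E v^{Y_{t+h}}(t+h,X_{t+h},Q_{t+h})$. It implies that $v^i$ is Lipschitz in $t$, so $w^i$ is jointly continuous. Expanding it to first order in $h$ gives, for every $i$-price,
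\begin{equation}\label{eq:hjb}
\frac{d}{dt}v^i(t,\xi_t,q)=-H(q,w^i)+c_0q+\rho v^i-\sum_j\lambda_{ij}v^j
\end{equation}
as a right derivative. The right side is continuous, so $(t,q)\mapsto v^i(t,\xi_t,q)$ is $C^1$. Now apply the chain rule to $e^{-\rho t}v^{Y_t}(t,X_t,Q_t)$ between the jumps of $Y$, and compensate the jumps in $\bG$. This gives \eqref{eq:loss}.
\end{proof}

The remaining parts rest on the adjoint equation. Define the continuous functions
\[
G^i(t,s,q)=H_q(q,w^i)+\kappa(\mu_i+K(t))-(\kappa+\rho)s-c_0-\rho w^i+\sum_j\lambda_{ij}w^j\,.
\]
Note that $H_q$ is nonincreasing in $w$, because $\uu',\ou'\le0$.

\begin{lemma}\label{lem:char}
Let $t<T$, $q\in I$, and let $\xi$ be an $i$-price.
\begin{enumerate}
\item[(a)] There is a Lipschitz path $p$ on $[t,T]$ with $p_t=q$ such that
\[
\dot p_r\in A\bigl(p_r,w^i(r,\xi_r,p_r)\bigr)\ \text{ a.e.},\qquad \frac{d}{dr}w^i(r,\xi_r,p_r)=-G^i(r,\xi_r,p_r)\,.
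\]
\item[(b)] Let $\xi'$ be a $j$-price, $\varphi(r,\cdot)=w^i(r,\xi_r,\cdot)-w^j(r,\xi'_r,\cdot)$, and $\Delta=G^i(t,\xi_t,q)-G^j(t,\xi'_t,q)$. If $\varphi(t,q)<0$, or if $\varphi(t,q)=0<\Delta$, then
\[
\min_I\varphi(t+h,\cdot)\le\varphi(t,q)-h\Delta+o(h)\qquad\text{as }h\downarrow0\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q$ be interior. The right side of the inclusion is bounded and upper semicontinuous with nonempty compact convex values, so there is a solution \cite[Chapter 2]{AC}. It stays in the interior. Write $\dot p_r=f_r(p_r)$ with $f_r=\alpha_r^+\ou+\alpha_r^-\uu$, and let $p^x$ solve $\dot p^x_r=f_r(p^x_r)$, $p^x_t=x$.

By \eqref{eq:hjb}, $\phi(r,x)=v^i(r,\xi_r,x)-\xi_rx$ satisfies $\phi_r+H(x,\phi_x)+\psi=0$ with a function $\psi$ for which $\psi_x=G^i-H_q$. Hence
\[
\phi(t,x)-\phi(\tau,p^x_\tau)-\int_t^\tau\bigl(\psi(r,p^x_r)-g(f_r(p^x_r))\bigr)dr=\int_t^\tau R\bigl(p^x_r,\phi_x(r,p^x_r),f_r(p^x_r)\bigr)dr\ge0\,,
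\]
with equality at $x=q$. The left side is $C^1$ in $x$, so its derivative vanishes at $q$. With $z_r=w^i(r,\xi_r,p_r)$ and $\zeta_\tau=\exp\int_t^\tau f_r'(p_r)dr$, this reads
\[
z_t=z_\tau\zeta_\tau+\int_t^\tau\bigl(\psi_x(r,p_r)-(g\circ f_r)'(p_r)\bigr)\zeta_r\,dr\,.
\]
Therefore $\dot z=-\psi_x-(f_r'z-(g\circ f_r)')$. The bracket equals $H_q(p_r,z_r)$, because $x\mapsto R(x,z_r,f_r(x))$ has an interior minimum at $p_r$. Thus $\dot z=-G^i$.

For a boundary point $q$ take a uniform limit of such paths. The inclusion and the integrated equation both pass to the limit.

(b) Let $p,p'$ be the paths from (a) for $\xi,\xi'$, both starting at $q$. By the hypothesis, $w^i(r,\xi_r,p_r)<w^j(r,\xi'_r,p'_r)$ on $(t,t+h]$ for small $h$. For $w<w'$ and $x\ge x'$ we have $\max A(x,w)\le\min A(x,w')\le\min A(x',w')$. So $\dot p\le\dot p'$ a.e.\ on $\{p>p'\}$, and hence $p\le p'$ on $[t,t+h]$. Consequently
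\[
\varphi(t+h,p'_{t+h})\le w^i(t+h,\xi_{t+h},p_{t+h})-w^j(t+h,\xi'_{t+h},p'_{t+h})=\varphi(t,q)-h\Delta+o(h)\,.\qedhere
\]
\end{proof}

Below, $D^+$ is the upper right Dini derivative. A continuous function with $D^+\le0$ on an interval is nonincreasing there.

\begin{proof}[Proof of Lemma \ref{lem:w} (i), (iii), (iv)]
(i) Fix a small $\eta\ne0$ and put $\eta_t=\eta e^{-\kappa t}$. Let $m(t)$ be the minimum of $w^i(t,s+\eta_t,q)-w^i(t,s,q)$ over all $i$, $q$, and $s$ with $s,s+\eta_t\in\cS$. Then $m$ is continuous and $m(T)=-(1-c_S)\eta_T$.

Suppose $m(t)<0$ and apply Lemma \ref{lem:char} (b) at a minimizer. The terms containing $H_q$ and $\Lambda$ contribute nonnegative amounts to $\Delta$. So
\begin{equation}\label{eq:dini}
D^+m(t)\le(\kappa+\rho)\eta_t+\rho\,m(t)\qquad\text{whenever }m(t)<0\,.
\end{equation}
For $\eta<0$, a negative value of $m$ would persist up to $T$, whereas $m(T)>0$. Thus $m\ge0$.

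For $\eta>0$, \eqref{eq:dini} says that $e^{-\rho t}(m(t)+\eta_t)$ is nonincreasing while $m<0$. Its terminal value is $c_*\eta$, where $c_*=c_Se^{-(\kappa+\rho)T}$. Whenever it is below $c_*\eta$ we have $m<0$, so it can never be below $c_*\eta$. Altogether,
\begin{equation}\label{eq:slope}
0\le w^i(t,s,q)-w^i(t,s',q)\le(1-c_*)(s'-s)\qquad\text{for }s\le s'\,.
\end{equation}
Lipschitz continuity in $t$ now follows from Lemma \ref{lem:char} (a).

(iii) At a.e.\ point of a level set $\{w^i=\theta\}$ the Lipschitz function $w^i$ is differentiable with zero gradient. There $G^i=0$ by Lemma \ref{lem:char} (a), that is,
\[
H_q(q,\theta)+\kappa(\mu_i+K(t))-(\kappa+\rho)s-c_0-\rho\theta+\sum_{j\ne i}\lambda_{ij}\bigl(w^j(t,s,q)-\theta\bigr)=0\,.
\]
The left side is strictly decreasing in $s$, so these points form a null set.

(iv) Let now $m(t)$ be the minimum of $(w^i-w^j)(t,s,q)$ over $i<j$, $s\in\cS$, and $q\in I$. Then $m(T)=0$. Suppose that $m(t)\le0$ for some $t<T$, with minimizer $(i,j,s,q)$.

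The vector $z_k=\max_{l\ge k}w^l(t,s,q)$ is nonincreasing and satisfies $0\le z_k-w^k\le|m(t)|$. Moreover $z_i=z_j$, because $z_i\le w^i+|m(t)|=w^j\le z_j$. Differentiating $(e^{h\Lambda}z)_i\ge(e^{h\Lambda}z)_j$ at $h=0$ gives $(\Lambda z)_i\ge(\Lambda z)_j$. Hence
\[
(G^i-G^j)(t,s,q)\ge\kappa(\mu_i-\mu_j)-C|m(t)|\,.
\]
Apply Lemma \ref{lem:char} (b) with $\xi_t=\xi'_t=s$. We have $\xi_{t+h}-\xi'_{t+h}=\kappa(\mu_i-\mu_j)h+o(h)$, and we use \eqref{eq:slope} to replace $\xi_{t+h}$ by $\xi'_{t+h}$ in $w^i$. The result is
\[
D^+m(t)\le-c_*\kappa(\mu_i-\mu_j)+C|m(t)|\,.
\]
So there is $m_0>0$ such that $D^+m<0$ whenever $-m_0\le m\le0$. Once $m\le0$ before $T$, it becomes negative and cannot return to $0$. This contradicts $m(T)=0$.
\end{proof}

\section{Proof of the small volatility result}\label{app:B}

Let $\sigma$ be small and put
\[
\eps=\frac{\sigma^2}{\kappa^2}\,,\quad L=\log\frac1\eps\,,\quad\delta=\eps L\,,\quad x_{ij}=\frac2{(\mu_i-\mu_j)^2}\,,\quad\bar x=4\max_{i\ne j}x_{ij}\,,\quad\ell=\bar x\delta\,.
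\]
All limits are taken as $\sigma\downarrow0$. Observing $S$ is equivalent to observing
\[
Z_t=\frac{S_t-s_0}\kappa+\int_0^t(S_r-K(r))\,dr=\int_0^t\mu_{Y_r}dr+\sqrt\eps\,W_t\,,
\]
and we regard controls in $\cU(\F^S)$ as nonanticipating Borel functionals of $Z$.

Given $t$, write $t'=t+2\ell$. Let $\P^i$ be the law conditional on $Y\equiv i$ on $[t,t']$. For $0<x<2\bar x$, let $\P^{ijx}$ be the law conditional on $Y_t=i$ and on $Y$ having exactly one jump in $(t,t']$, namely to $j$ at time $t'-x\delta$. We normalize both to have mass $\P(Y_t=i)$. By the Markov property, both then agree with $\P(\,\cdot\cap\{Y_t=i\})$ on $\cG_t$. For a bounded functional $F$ of the paths up to $t'$,
\begin{equation}\label{eq:split}
\E F=\sum_ie^{2\ell\lambda_{ii}}\,\E^iF+\delta\sum_{i\ne j}\lambda_{ij}\int_0^{2\bar x}\E^{ijx}F\,dx+O\bigl(\delta^2\|F\|_\infty\bigr)\,.
\end{equation}

\paragraph{Detection of jumps.}
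We define a cautious estimate $\hat Y_{t'}$ and a quick estimate $\check Y_{t'}$ from the increments of $Z$ on $[t,t']$. Let $\mu_\iota$ be the level nearest to $(Z_{t+\ell}-Z_t)/\ell$, and set
\[
\Sigma^k=\frac1\eps\max_{0\le r\le\ell}\Bigl((\mu_k-\mu_\iota)(Z_{t'}-Z_{t'-r})-\tfrac12(\mu_k^2-\mu_\iota^2)\,r\Bigr).
\]
If $\max_k\Sigma^k\ge L$, then $\hat Y_{t'}$ is the maximizing index, and otherwise $\hat Y_{t'}=\iota$. Ties go to the smallest index. The estimate $\check Y_{t'}$ is defined in the same way with the threshold $\sqrt L$.

\begin{lemma}\label{lem:det}
In (a) and (b), probabilities are conditional on the path of $Y$, and the statements are uniform in $t$.
\begin{enumerate}
\item[(a)] If $Y\equiv i$ on $[t,t']$, then $\hat Y_{t'}\ne i$ has probability at most $(D+1)\eps$, and $\check Y_{t'}\ne i$ has probability at most $(D+1)e^{-\sqrt L}$.
\item[(b)] Let $x\in(0,2\bar x)$, $x\ne x_{ij}$, be fixed, and let the only jump in $(t,t']$ lead from $i$ to $j$ at $t'-x\delta$. With probability tending to one, $\check Y_{t'}=j$, and $\hat Y_{t'}$ equals $i$ if $x<x_{ij}$ and $j$ if $x>x_{ij}$.
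\item[(c)] Let $x<x_{ij}$, and let $B_\sigma$ be events determined by $\cG_t$ and $(Z_r)_{r\le t'}$. If $\P^i(B_\sigma)=O(\delta)$, then $\P^{ijx}(B_\sigma)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The average defining $\iota$ is Gaussian with mean $\mu_i$ and variance $1/(\bar xL)$. Half of the smallest gap between levels is $\sqrt{2/\bar x}$. So $\iota\ne i$ has probability at most $2\eps$. The index $\iota$ is independent of the noise on $[t+\ell,t']$. If $\iota=i$, then $e^{\Sigma^k}$ is the maximum of an exponential martingale in $r$, and $\Sigma^k\ge y$ has probability at most $e^{-y}$.

(b) Let $m(z)$ be the value of $\mu_Y$ at time $t'-z\delta$. By Brownian scaling, up to an error of order $L^{-1/2}$ in probability,
\[
\frac{\Sigma^k}L=\max_{0\le y\le\bar x}\frac12\int_0^y\bigl((m(z)-\mu_\iota)^2-(m(z)-\mu_k)^2\bigr)dz\,.
\]
If $x<\bar x$, then $\iota=i$ with probability tending to one, and the right side is $\frac x2\bigl((\mu_j-\mu_i)^2-(\mu_j-\mu_k)^2\bigr)^+$. This has the strict maximum $x/x_{ij}>0$ at $k=j$. If $x\ge\bar x$ and $\iota\ne j$, the strict maximum is again at $k=j$ and equals $\bar x/x_{\iota j}\ge4$. If $x\ge\bar x$ and $\iota=j$, the martingale bound from (a) applies.

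(c) On the $\sigma$-field in question, $\log(d\P^{ijx}/d\P^i)$ is Gaussian under the normalized $\P^{ijx}$, with mean $Lx/x_{ij}$ and variance $2Lx/x_{ij}$. For $x/x_{ij}<\eta<1$ we get $\P^{ijx}(B_\sigma)\le\eps^{-\eta}\P^i(B_\sigma)+o(1)\to0$.
\end{proof}

Both bounds below use the following two observations about controls $u=u^\sigma$ with $\cL(u)\to0$. First, by Lemma \ref{lem:stab} and the uniform Lipschitz bound on the levels,
\begin{equation}\label{eq:Qconv}
\E|Q_t-Q^*_t|\to0\qquad\text{for every }t\,.
\end{equation}
So $(X_{t'},Q_{t'})-(X_t,Q^*_t)\to0$ in $\P^{ijx}$-measure.

Second, suppose that $z-w^i_t\to0$ and $R(Q_{t'},z,u_{t'})\to0$ in $\P^{ijx}$-measure, for some random variables $z$. By continuity of $R$ and $U$, compactness, and the fact that the law of $(Q^*_t,w^i_t)$ does not depend on $\sigma$, the distance from $u_{t'}$ to $A(Q^*_t,w^i_t)$ tends to zero in measure. Therefore
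\begin{equation}\label{eq:sandwich}
\underline R^{ij}_t-o(1)\le\varrho_{t'}\le\overline R^{ij}_t+o(1)\qquad\text{in $\P^{ijx}$-measure.}
\end{equation}

Let $\cL_\sigma=\inf\{\cL(u):u\in\cU(\F^S)\}$.

\begin{lemma}\label{lem:lower}
If $s_0$ is regular, then $\liminf\cL_\sigma/\delta\ge\kappa^2\underline C/2$.
\end{lemma}

\begin{proof}
It suffices to consider a sequence $\sigma\downarrow0$ and controls with $\cL(u)=O(\delta)$. Fix $t\in(0,T)$. We show that
\begin{equation}\label{eq:pointwise}
\liminf\frac{\E\varrho_{t'}}\delta\ge\sum_{i\ne j}\lambda_{ij}x_{ij}\,\E\bigl[\1_{\{Y_t=i\}}\underline R^{ij}_t\bigr].
\end{equation}
We may assume that the left side is finite, and pass to a subsequence attaining it. Put $z=w^i(t',X_t,Q_{t'})$ and $F=R(Q_{t'},z,u_{t'})$. The variable $F$ is determined by $\cG_t$ and $Z$. Under $\P^i$ it differs from $\varrho_{t'}$ by $O(\delta)$, so \eqref{eq:split} gives $\E^iF=O(\delta)$.

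By Markov's inequality and Lemma \ref{lem:det} (c), $F\to0$ in $\P^{ijx}$-measure for every $x<x_{ij}$. So \eqref{eq:sandwich} holds for these $x$. Now \eqref{eq:split} and Fatou's lemma in $x$ give \eqref{eq:pointwise}. Fatou's lemma in $t$ and \eqref{eq:loss} complete the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
If $s_0$ is regular, then $\limsup\cL_\sigma/\delta\le\kappa^2\overline C/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: an estimate of $X$.} For $r\ge2\ell$ put $\tilde Y_r=\hat Y_r$ if $\hat Y_r=\hat Y_{r+\ell}$, and $\tilde Y_r=\check Y_r$ otherwise. We claim that $\P(\tilde Y_r\ne Y_r)=o(\delta)$ uniformly in $r$.

Without a jump in $(r-2\ell,r+\ell]$ the error probability is $O(\eps)$. Two or more jumps have probability $O(\delta^2)$. Now consider one jump at a fixed position on the scale $\delta$, outside finitely many exceptional positions. By Lemma \ref{lem:det}, with probability tending to one we have $\check Y_r=Y_r$, and also $\hat Y_r=Y_r$ if the jump comes after $r$, and $\hat Y_{r+\ell}=Y_r$ if it comes before $r$. Then $\tilde Y_r=Y_r$. Dominated convergence over the position proves the claim.

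For $t\ge3\ell$ let $r_t$ be the point of $[2\ell,t-\ell]$ nearest to $r$, and define
\[
\hat X_t=s_0e^{-\kappa t}+\int_0^t\kappa e^{-\kappa(t-r)}\bigl(\mu_{\tilde Y_{r_t}}+K(r)\bigr)dr\in\cS\,.
\]
This process is $\F^S$-progressive. The times with $r_t\ne r$ have total length $3\ell$, and for them $\P(\tilde Y_{r_t}\ne Y_r)=O(\delta)$. Hence, uniformly in $t$,
\begin{equation}\label{eq:Xhat}
\E|\hat X_t-X_t|=o(\delta)\,,\qquad|\hat X_{t'}-\hat X_t|\le C\delta\,.
\end{equation}

\emph{Step 2: the policy.} Let $\gamma=\delta L$. For $t\ge3\ell$ put
\[
\tilde w_t(q)=(1-\gamma)\,w^{\hat Y_t}(t,\hat X_t,q)+\gamma\,w^{\check Y_t}(t,\hat X_t,q)\,.
\]
The quick estimate thus serves only to break near ties. For $0<t<3\ell$ put $\tilde w_t=w^k(t,s_0,\cdot)$, where $\mu_k$ is nearest to $Z_t/t$. Let
\[
q^{\rm buy}_t=\sup\{q:\tilde w_t(q)>d_+\}\ \le\ q^{\rm sell}_t=\inf\{q:\tilde w_t(q)<-d_-\}\,.
\]
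With $\chi(y)=y^+\wedge1$, define the control by
\[
\dot Q_t=u_t=\ou(Q_t)\,\chi\Bigl(\frac{q^{\rm buy}_t-Q_t}\eps\Bigr)+\uu(Q_t)\,\chi\Bigl(\frac{Q_t-q^{\rm sell}_t}\eps\Bigr).
\]
This equation is Lipschitz in $Q_t$, so it defines $u\in\cU(\F^S)$. We have
\begin{equation}\label{eq:greedy}
R\bigl(Q_t,\tilde w_t(Q_t),u_t\bigr)\le C\eps\,.
\end{equation}
Indeed, the regret vanishes outside the two ramps of width $\eps$. On the charging ramp it is at most $\ou(Q_t)(\tilde w_t(Q_t)-d_+)$. If $q^{\rm buy}_t=\oq$, the first factor is $O(\eps)$. Otherwise $\tilde w_t(q^{\rm buy}_t)=d_+$, and the second factor is $O(\eps)$. The other ramp is symmetric.

Since $R$ is Lipschitz in $w$, we get $\E\varrho_{x\delta}\to0$ for each fixed $x\in(0,3\bar x)$. So $[0,3\ell]$ contributes $o(\delta)$ to $\cL(u)$. For $t\ge3\ell$,
\begin{equation}\label{eq:crude}
\varrho_t\le C\bigl(\eps+|\hat X_t-X_t|+\1_{\{\hat Y_t\ne Y_t\}}+\gamma\1_{\{\check Y_t\ne Y_t\}}\bigr).
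\end{equation}
By \eqref{eq:Xhat}, Lemma \ref{lem:det} (a), and $\gamma e^{-\sqrt L}=o(\delta)$, we have $\E^i\varrho_{t'}=o(\delta)$ uniformly in $t'\ge3\ell$. By \eqref{eq:split}, $\E\varrho_{t'}\le C\delta$. In particular $\cL(u)=O(\delta)$, and \eqref{eq:Qconv} holds.

\emph{Step 3: tracking on the singular set.} We show that
\begin{equation}\label{eq:track}
\Delta_t:=\gamma^{-1}\bigl(\delta+|\hat X_t-X_t|+|Q_t-Q^*_t|\bigr)\to0\qquad\text{in $dt\otimes\P$-measure on }\cE\,.
\end{equation}
Let $\cB_\sigma$ be the set of $(t,\omega)$ where $t<3\ell$, or one of $\hat Y_t,\check Y_t$ differs from $Y_t$, or one of the values $\Gamma^{i,\theta}_\pm(t,\hat X_t)$ differs from $\Gamma^{i,\theta}_\pm(t,X_t)$ by more than $\delta$. By Lemma \ref{lem:det} (a), \eqref{eq:Xhat}, and (r2), its measure tends to zero.

On $\cE$ we have $w^{Y_t}_t=\theta$ for some $\theta\in\Theta$, and hence $Q^*_t=\Gamma^{Y_t,\theta}_\pm(t,X_t)$ a.e.\ by (r2). So on $\cE\setminus\cB_\sigma$ the function $\tilde w_t$ exceeds $\theta$ below $Q^*_t-\delta$ and is less than $\theta$ above $Q^*_t+\delta$. As $\eps\le\delta$ and the rate bounds are nonincreasing,
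\[
Q_t<Q^*_t-2\delta\ \Rightarrow\ u_t\ge b_\theta(Q^*_t)\,,\qquad Q_t>Q^*_t+2\delta\ \Rightarrow\ u_t\le a_\theta(Q^*_t)\,.
\]
Let $\cE_\beta$ be the part of $\cE$ where $u^*_t$ has distance at least $\beta$ from both endpoints, and let $y_t=(|Q_t-Q^*_t|-2\delta)^+$. Then $\dot y\le-\beta\1_{\{y>0\}}$ a.e.\ on $\cE_\beta\setminus\cB_\sigma$.

On the other hand, $|\dot y|\le2M_u$, and $\E y_t\to0$ for every $t$ by \eqref{eq:Qconv}. Hence $\dot y\to0$ weakly in $L^2(dt\otimes\P)$. Testing against $\1_{\cE_\beta}$, which does not depend on $\sigma$, shows that the measure of $\cE_\beta\cap\{y>0\}$ tends to zero. Since $\beta>0$ is arbitrary and $\delta/\gamma\to0$, \eqref{eq:track} follows. From any sequence $\sigma\downarrow0$ we can therefore extract a subsequence along which $\Delta_t\1_\cE\to0$ in probability for a.e.\ $t$.

\emph{Step 4: the regret after a jump.} Fix such a $t\in(0,T)$, and consider convergence in $\P^{ijx}$-measure. Note that $\Delta_t$ and $\1_\cE(t,\cdot)$ are $\cG_t$-measurable. Put $z^k=w^k(t',\hat X_{t'},Q_{t'})$. By Lemma \ref{lem:w} (i) and \eqref{eq:Xhat},
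\[
|z^k-w^k_t|+|\hat X_{t'}-X_{t'}|\le C\gamma\Delta_t\,,
\]
and $\gamma\Delta_t\to0$ by \eqref{eq:Qconv}. If $x>x_{ij}$, then Lemma \ref{lem:det} (b) and \eqref{eq:crude} give $\varrho_{t'}\to0$.

Let $x<x_{ij}$. Outside an event of vanishing measure, $\tilde w_{t'}(Q_{t'})=(1-\gamma)z^i+\gamma z^j$. By \eqref{eq:greedy}, the bounds \eqref{eq:sandwich} hold. Outside $\cE\cup\cD$ we have $\overline R^{ij}_t=\underline R^{ij}_t$.

On $\cE$ we have $w^i_t=\theta\in\Theta$ and $|z^i-\theta|\le C\gamma\Delta_t$. So \eqref{eq:greedy} gives $R(Q_{t'},(1-\gamma)\theta+\gamma z^j,u_{t'})\le C\gamma\Delta_t$. Comparing $u_{t'}$ with an arbitrary $a\in A(Q_{t'},\theta)$, we obtain
\[
(1-\gamma)\,R(Q_{t'},\theta,u_{t'})+\gamma\bigl(R(Q_{t'},z^j,u_{t'})-R(Q_{t'},z^j,a)\bigr)\le C\gamma\Delta_t\,.
\]
The first term is nonnegative, so
\[
R(Q_{t'},z^j,u_{t'})\le\min_{a\in[a_\theta(Q_{t'}),\,b_\theta(Q_{t'})]}R(Q_{t'},z^j,a)+C\Delta_t\,.
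\]
The minimum is continuous in $(Q_{t'},z^j)$. By Step 3, $\varrho_{t'}\le\underline R^{ij}_t+o(1)$ on $\cE$.

Since $\varrho$ is bounded, \eqref{eq:split} now yields, for a.e.\ $t$,
\[
\limsup\frac{\E\varrho_{t'}}\delta\le\sum_{i\ne j}\lambda_{ij}x_{ij}\,\E\Bigl[\1_{\{Y_t=i\}}\bigl(\underline R^{ij}_t\1_{\cD^c}+\overline R^{ij}_t\1_\cD\bigr)\Bigr].
\]
The bound $\E\varrho_{t'}\le C\delta$ from Step 2 allows us to integrate this over $t$ in \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\eta\in(0,1)$, Lemma \ref{lem:stab} gives $|J_\sigma(u)-J_0(u)|\le\eta\cL(u)+C\sigma^2/\eta$. Optimizing over $\cU(\F^S)$, we get
\[
(1-\eta)\cL_\sigma-C\sigma^2/\eta\le V(0)-V(\sigma)\le(1+\eta)\cL_\sigma+C\sigma^2/\eta\,.
\]
Since $\delta\sim2\kappa^{-2}\sigma^2\log(1/\sigma)$, the two bounds follow from Lemmas \ref{lem:lower} and \ref{lem:upper} on letting $\eta\downarrow0$. Proposition \ref{prop:full} allows us to replace $V(0)$ by $\Vf(\sigma)$. If $\cD$ is a null set, then $\overline C=\underline C$.
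\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{BR} N. B\"auerle and V. Riess. Gas storage valuation with regime switching. \emph{Energy Systems} 7(3), 2016.
\bibitem{BCNP} C. Bernardin, R. Chhaibi, J. Najnudel, and C. Pellegrini. To spike or not to spike: the whims of the Wonham filter in the strong noise regime. arXiv:2211.02032.
\bibitem{CF} Z. Chen and P. A. Forsyth. Implications of a regime-switching model on natural gas storage valuation and optimal operation. \emph{Quant. Finance} 10(2), 2010.
\bibitem{Da} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\bibitem{DMV} J.-P. D\'ecamps, T. Mariotti, and S. Villeneuve. Investment timing under incomplete information. \emph{Math. Oper. Res.} 30(2), 2005.
\bibitem{EV} E. Ekstr\"om and J. Vaicenavicius. Optimal liquidation of an asset under drift uncertainty. \emph{SIAM J. Financial Math.} 7, 2016.
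\bibitem{Go} G. K. Golubev. On filtering for a hidden Markov chain under square performance criterion. \emph{Probl. Inf. Transm.} 36, 2000.
\bibitem{KZ} R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. \emph{Stochastic Process. Appl.} 63(1), 1996.
\bibitem{La} T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44(7), 1998.
\bibitem{Ol} M. Olofsson. A Brownian optimal switching problem under incomplete information. arXiv:1501.06449.
\bibitem{Pa} E. S. Page. Continuous inspection schemes. \emph{Biometrika} 41, 1954.
\bibitem{Sec} N. Secomandi. Optimal commodity trading with a capacitated storage asset. \emph{Management Sci.} 56(3), 2010.
\bibitem{SS} A. A. Shardin and M. Sz\"olgyenyi. Optimal control of an energy storage facility under a changing economic environment and partial information. \emph{Int. J. Theor. Appl. Finance} 19(4), 1650026, 2016.
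\bibitem{SW} A. A. Shardin and R. Wunderlich. Partially observable stochastic optimal control problems for an energy storage. \emph{Stochastics} 89(1), 2017.
\bibitem{To} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26(2), 1978.
\bibitem{Wo} W. M. Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. \emph{J. SIAM Control Ser. A} 2(3), 1964.
\bibitem{Zh} Q. Zhang. Nonlinear filtering and control of a switching diffusion with small observation noise. \emph{SIAM J. Control Optim.} 36(5), 1998.
\end{thebibliography}

\end{document}
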